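\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\esssup}{\mathop{\mathrm{ess\,sup}}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\A{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Fc{\mathcal{F}}
\def\Tc{\mathcal{T}}
\def\id{\mathrm{id}}
\def\eps{\varepsilon}

\title{\Large\bf Infinite Horizon Impulse Control with Delay and Arbitrary Non-negative Rewards: Existence and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

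\begin{document}
\maketitle

\begin{abstract}
We consider discounted infinite horizon impulse control in a Brownian filtration, with a positive execution delay, one pending order and finitely many impulse sizes. For additive impulses and a risk-neutral controller, we show that an optimal strategy exists for every non-negative progressively measurable running reward, without any growth or integrability condition. The value process is continuous whenever the value is finite. For the exponential utility, both statements fail in examples with finite value. More generally, let the impulses belong to a group with an element of infinite order, and let the utility $u$ be continuous, non-decreasing and non-constant on $[0,\infty)$. An optimal strategy exists for all finite impulse sets and all non-negative rewards if and only if $u$ is unbounded, $\limsup_{x\to\infty}u(2x)/u(x)<\infty$, and the centre of every finitely generated subgroup has finite index in it.
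\end{abstract}

\section{Introduction}

In impulse control, a decision maker acts on a system at a sequence of stopping times and pays for each action. The classical reference is Bensoussan and Lions \cite{BL}. In inventory management and in finance, an order often takes effect only after a lag $\Delta>0$. Markovian models with such a lag are studied in \cite{BS,BE,BP,OS}.

For non-Markovian systems, the approach through Snell envelopes and reflected backward equations is due to Djehiche {\it et al.}\ \cite{DHH}. Hdhiri and Karouf \cite{HK} added a delay over a finite horizon. The infinite horizon problem was solved by Djehiche, Hamad\`ene, Hdhiri and Zaatra \cite{DHHZ}, and variants appear in \cite{DH,HH}. In \cite{DHHZ} the impulses are translations from a finite set $U$, at most one order is pending, and the random running reward satisfies $0\le h\le\gamma$ for a constant $\gamma$. The value process is shown to be continuous and an optimal strategy is constructed, both for the linear and for the exponential utility. The bound on $h$ is central to the proof. A jump of the value process at $T$ forces jumps at $T+\Delta,T+2\Delta,\dots$, and these are excluded because the remaining reward tends to zero uniformly over the strategies.

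The most general non-Markovian infinite horizon theorem known to us is that of Perninge \cite{Pe}, which covers abstract payoffs and compact impulse sets. It assumes that the rewards are bounded in $L^2$ and that the effect of late interventions tends to zero in $L^2$, uniformly over the strategies \cite[Definition 2.3]{Pe}. Uniform tail conditions are also standard in discrete time \cite{Sc}. Without them, a problem with non-negative rewards and finite value need not have an optimal policy, as is well known in positive dynamic programming \cite{Bl}.

In this work we determine how far the bound on $h$ can be removed from the results of \cite{DHHZ}. To isolate what is used, we allow a general utility $u$ and impulses from a general group. Our contributions are the following.
\begin{enumerate}[i)]
\item In the risk-neutral model of \cite{DHHZ}, no upper bound of any kind is needed. An optimal strategy exists for every $h\ge0$. If the value is finite, then the uniform tail condition holds automatically and the value process is continuous. This remains true when $u$ is unbounded with $\limsup_{x\to\infty}u(2x)/u(x)<\infty$ and the group generated by $U$ has a centre of finite index (Theorem \ref{main}).
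\item Every finitely generated group whose centre has infinite index contains a finite impulse set for which existence and continuity both fail, with a deterministic reward and bounded payoffs (Theorem \ref{groupthm}). On the real line, the two impulses $x\mapsto x+1$ and $x\mapsto -x$ already give an example.
\item For every utility outside the class in i), existence fails for $U=\{1\}$ and some $h\ge0$ with finite value. For $u(x)=e^{\theta x}$, $\theta>0$, continuity fails too, with two impulse sizes. So the risk-sensitive results of \cite{DHHZ} do not extend as far as the risk-neutral ones. They do extend when the value is finite for some larger $\theta$ (Section \ref{secutil}).
\end{enumerate}
Together these give the necessary and sufficient condition of Theorem \ref{iff}.

The idea behind i) is the following. The delay reduces a strategy to words in a finite alphabet, and for commuting impulses a word is described by its letter counts. Suppose that rewards of a fixed size are available at arbitrarily late times, possibly to different strategies. They then accumulate on a face of the lattice of counts, where some counts are fixed and the others tend to infinity. On such a face the controller can catch up with these strategies one after another, without anticipating any of them. Collecting all their rewards gives an infinite payoff.

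The induction over faces is modelled on the proof of Dickson's lemma \cite{Di}. Describing words by finitely many patterns and a vector of exponents is classical for virtually abelian groups \cite{Be}. The condition on $u$ is the doubling condition from the theory of Orlicz spaces \cite{RR}. Commutativity of actions was used by Venel \cite{Ve} to obtain optimal strategies for bounded long-run average payoffs. Our passage from the tail estimate to an optimal strategy uses the reward families of \cite{KQ,KQR}, and the proof of ii) uses an observation of Karlsson on horofunctions \cite{Ka}.

Section \ref{secprel} recalls a result on optimal stopping, and Section \ref{secform} sets up the problem. The tail estimate is proved in Section \ref{sectail}. We deduce existence and continuity in Section \ref{secex}. Section \ref{secgroup} deals with non-commuting impulses, and Section \ref{secutil} with the risk-sensitive case and other utilities. An appendix contains the facts we need on well-quasi-orders and horofunctions.

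\section{Preliminary results}\label{secprel}

Throughout, $B=(B^1,\dots,B^d)$ is a Brownian motion on a complete probability space $(\Omega,\Fc,\P)$, and $(\Fc_t)_{t\ge0}$ is its completed filtration, with $\Fc_\infty=\bigvee_t\Fc_t$. Stopping times take values in $[0,\infty]$, and $\Tc_\sigma$ is the set of stopping times $\tau\ge\sigma$. We write $\N=\{0,1,\dots\}$.

\begin{Definition}
Let $\sigma$ be a stopping time. A reward family is a family $(O(\tau))_{\tau\in\Tc_\sigma}$ of random variables, bounded below by a common constant, such that $O(\tau)$ is $\Fc_\tau$-measurable and $O(\tau)=O(\tau')$ a.s.\ on $\{\tau=\tau'\}$.
\end{Definition}

\begin{Theorem}[{\cite[Section 2]{KQ}}]\label{kq}
Let $O$ be a reward family with $\sup_\tau\E[O(\tau)]<\infty$. Assume that
\begin{equation}\label{usce}
\limsup_{k\to\infty}\E[O(\tau^k)]\le\E[O(\tau)]
\end{equation}
whenever $\tau^k\uparrow\tau$ or $\tau^k\downarrow\tau$ in $\Tc_\sigma$. Then $\E[O(\tau)]$ attains its supremum on $\Tc_\sigma$.
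\end{Theorem}

In \cite{KQ} the family is non-negative and is indexed by all stopping times in a compact interval. The form above follows by adding a constant, changing time deterministically, and using the family $\E[O(\tau\vee\sigma)|\Fc_\tau]$, $\tau\in\Tc_0$.

\section{Formulation of the problem}\label{secform}

Fix a delay $\Delta>0$, a discount rate $r>0$ and a group $\Gamma$ with neutral element $\id$. The other data are:
\begin{enumerate}[i)]
\item a finite non-empty set of impulses $U\subset\Gamma$ and a cost $\psi:U\to(0,\infty)$;
\item a \emph{reward} $h$, that is, a progressively measurable process $h(\cdot,x)$ with values in $[0,\infty)$ for each $x\in\Gamma$;
\item a \emph{utility} $u$, that is, a continuous non-decreasing function $u:\R\to\R$ with $u(0)<u(\infty):=\sup u$.
\end{enumerate}

A strategy is a sequence $\delta=(\tau_n,\xi_n)_{n\ge1}$, where the $\tau_n$ are stopping times with $\tau_{n+1}\ge\tau_n+\Delta$, and $\xi_n$ is $U$-valued and $\Fc_{\tau_n}$-measurable. The set of strategies is $\A$. The accumulated impulse is $X_t^\delta=\id$ for $t<\tau_1+\Delta$, and
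$$X_t^\delta=\xi_1\cdots\xi_n\qquad\text{for }\tau_n+\Delta\le t<\tau_{n+1}+\Delta.$$
The total reward, the total cost and the net gain are
$$R(\delta)=\int_0^\infty e^{-rs}h(s,X_s^\delta)\,ds,\qquad C(\delta)=\sum_{n\ge1}e^{-r(\tau_n+\Delta)}\psi(\xi_n),\qquad G(\delta)=R(\delta)-C(\delta).$$
Since $\tau_n+\Delta\ge n\Delta$, we have $C(\delta)\le\bar c:=\max\psi/(e^{r\Delta}-1)$. Hence $W(\delta):=u(G(\delta))\ge u(-\bar c)$, and
$$J(\delta)=\E[W(\delta)],\qquad V=\sup_{\delta\in\A}J(\delta),\qquad Y_t=\esssup_{\delta\in\A:\,\tau_1\ge t}\E[W(\delta)|\Fc_t]$$
are well defined, possibly equal to $+\infty$. A strategy is optimal if $J(\delta)=V$. We call $Y$ the value process.

\begin{Remark}\label{model}
The model of \cite{DHHZ} has an uncontrolled process $L$ and a running reward $\tilde h(t,L_t+x)$. It corresponds to $\Gamma=(\R^l,+)$ and $h(t,x)=\tilde h(t,L_t+x)$, with $u(x)=x$ or $u(x)=e^{\theta x}$. Our $Y$ differs from the value process used there only in that it includes the reward collected before $t$. Taking for $\Gamma$ a group of bijections of $\R^l$, composed from left to right, gives impulses other than translations.
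\end{Remark}

The positive results are proved under the following conditions, neither of which involves $h$.

\begin{Assumption}\label{ass}
i) The centre $Z$ of the group $H$ generated by $U$ has finite index $K$ in $H$.

ii) $u(\infty)=\infty$ and $\limsup_{x\to\infty}u(2x)/u(x)<\infty$.
\end{Assumption}

The risk-neutral model of \cite{DHHZ} satisfies both, with $K=1$. Under ii), put
$$\varphi(x)=\min(x,1)+(u(x)-u(1))^+,\qquad x\in[0,\infty].$$
This function is continuous and non-decreasing, vanishes only at $0$, and has $\varphi(\infty)=\infty$. The ratio $\varphi(2x)/\varphi(x)$ equals $2$ near $0$ and is bounded near $\infty$. It is therefore bounded on $(0,\infty)$ by some $\kappa\ge2$, and
\begin{equation}\label{sub}
\varphi(x+y)\le\kappa\big(\varphi(x)+\varphi(y)\big),\qquad \varphi\Big(\sum_{i=1}^Mx_i\Big)\le\kappa^M\sum_{i=1}^M\varphi(x_i).
\end{equation}

\begin{Remark}[Pasting]\label{paste}
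Let $\delta,\delta'$ have the same first $n\ge0$ pairs, and let $A\in\Fc_{\tau_{n+1}}\cap\Fc_{\tau'_{n+1}}$. Then following $\delta$ on $A$ and $\delta'$ off $A$ is again a strategy. For this reason every essential supremum in this paper is taken over an upward directed family, and is the increasing limit of a sequence from that family.
\end{Remark}

\begin{Remark}[Refund of the costs]\label{refund}
Let $U=\{\beta_1,\dots,\beta_p\}$ be the standard basis of $\Z^p$, and put $h_0(x)=r\sum_i\psi(\beta_i)x_i$ on the set $\N^p$ of reachable states. Then $\int_0^\infty e^{-rs}h_0(X_s^\delta)\,ds=C(\delta)$ for every $\delta$. We use this to cancel the costs in some examples.
\end{Remark}

\section{A uniform estimate for the tail of the reward}\label{sectail}

Assumption \ref{ass} is in force in this section.

\subsection{From strategies to words}

Let $\bar U$ be the alphabet formed by $U$ and one extra letter $*$, which stands for no order and has the value $\id$. For a finite word $w$, let $|w|$ be its length and $[w]\in H$ the product of its letters. Put
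$$f(w)=\int_{|w|\Delta}^{(|w|+1)\Delta}e^{-rs}h(s,[w])\,ds .$$
This random variable depends on $w$ only through $|w|$ and $[w]$.

For a random word $\alpha=\alpha_1\alpha_2\cdots$, write $\alpha^j=\alpha_1\cdots\alpha_j$. We call $\alpha$ \emph{adapted} if each $\alpha_j$ is $\Fc_{(j-1)\Delta}$-measurable, and \emph{nearly adapted} if each $\alpha_j$ is $\Fc_{j\Delta}$-measurable. An infinite adapted word defines a strategy, which orders $\alpha_j$ at time $(j-1)\Delta$ whenever $\alpha_j\ne *$. Its total reward is
$$S(\alpha)=\sum_{j\ge0}f(\alpha^j).$$

\begin{Lemma}\label{words}
For each $\delta\in\A$ there are nearly adapted words $\alpha,\tilde\alpha$ such that $X_t^\delta\in\{[\alpha^j],[\tilde\alpha^j]\}$ for all $j\ge0$ and $t\in[j\Delta,(j+1)\Delta)$.
\end{Lemma}

\begin{proof}
A half-open interval of length $\Delta$ contains at most one $\tau_n$. Put $\alpha_j=\xi_n$ if $\tau_n\in((j-2)\Delta,(j-1)\Delta]$, and $\tilde\alpha_j=\xi_n$ if $\tau_n\in[(j-1)\Delta,j\Delta)$. Use the letter $*$ when there is no such $n$. Then $[\alpha^j]$, $X_t^\delta$ and $[\tilde\alpha^j]$ are the products of the $\xi_n$ with $\tau_n\le(j-1)\Delta$, with $\tau_n\le t-\Delta$, and with $\tau_n<j\Delta$, respectively. These three sets of indices are nested, and the first and the last differ by at most one element.
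\end{proof}

A \emph{block} is a word $b$ with $1\le|b|\le K$ and $[b]\in Z$. Let $\Bc$ be the finite set of blocks. A word is \emph{reduced} if no string of consecutive letters in it is a block. Among the $K+1$ prefixes of a word of length $K$, two have their products in the same coset of $Z$. Hence a reduced word has length at most $K-1$. In the commutative case the blocks are the letters, and only the empty word is reduced.

We read a word $\alpha$ from left to right, keeping a reduced word $\rho_j$ and a vector of counts $c_j\in\N^\Bc$. At the start, $\rho_0$ is empty and $c_0=0$. If $\rho_{j-1}\alpha_j$ is reduced, it becomes $\rho_j$, and $c_j=c_{j-1}$. Otherwise it ends with a block. We then remove the shortest such block $b$ to obtain $\rho_j$, and set $c_j=c_{j-1}+\1_b$, where $\1_b$ is the unit vector. Since the products of blocks are central,
\begin{equation}\label{nf}
j=|\rho_j|+\ell(c_j),\qquad[\alpha^j]=[\rho_j]\,z(c_j),\qquad\text{where }\ \ell(c)=\sum_{b}c(b)|b|,\quad z(c)=\prod_{b}[b]^{c(b)}.
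\end{equation}

\subsection{Catching up on a face}

Fix a reduced word $\rho$, a set $Q\subset\Bc$ and a vector $a\in\N^\Bc$ which vanishes on $Q$. We regard $\N^Q$ as a subset of $\N^\Bc$ and call
$$\Phi=\{(\rho,a+v):v\in\N^Q\}$$
a \emph{face} of dimension $|Q|$. For $m\le n\le\infty$, let $\Phi_{m,n}$ be the part of $\Phi$ where $m\le v(b)\le n$ for all $b\in Q$, and put
$$S_{m,n}(\alpha)=\sum_{j\ge0}f(\alpha^j)\1_{\{(\rho_j,c_j)\in\Phi_{m,n}\}}.$$
Let $\1_Q=\sum_{b\in Q}\1_b$. Let $w_m$ be the word $\rho$ followed, in a fixed order, by the blocks with multiplicities $a+m\1_Q$.

A \emph{bridge} from $m$ to $m'>m$ is an adapted word $\pi$ of length $|w_{m'}|$ which begins with $w_m$ and satisfies $[\pi]=[w_{m'}]$. Its reward is
$$R(\pi)=\sum_{|w_m|\le j<|w_{m'}|}f(\pi^j).$$
The endpoints of a bridge are deterministic, so consecutive bridges can be joined. The next lemma says that the part of a word lying in $\Phi_{m,n}$ is covered by a number of bridges which does not depend on $m$ or $n$.

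\begin{Lemma}\label{bridge}
Let $Q\ne\emptyset$ and $K\le m\le n<\infty$, and let $\alpha$ be an infinite nearly adapted word. There are at most $M:=|Q|^K$ bridges $\pi_g$ from $m$ to $n+K$ such that
$$S_{m,n}(\alpha)\le\sum_gR(\pi_g).$$
\end{Lemma}

\begin{proof}
Inequalities and maxima of vectors are taken coordinatewise. Let $T$ be the first $j$ at which $c_j\le a+n\1_Q$ fails. It is finite by \eqref{nf}. Let $b_1,\dots,b_I$ be the blocks of $Q$ which are removed before step $T$ of the reading, at steps $t_1<\dots<t_I$. Put $t_{I+1}=T$ and $v_i=\1_{b_1}+\dots+\1_{b_i}$, with $v_0=0$. At $j=t_{i+1}-1$ we have $c_j\le a+v_i$ and $|\rho_j|\le K-1$. So \eqref{nf} gives
\begin{equation}\label{known}
t_{i+1}\le K+\ell(a)+\ell(v_i),\qquad 0\le i\le I.
\end{equation}

\noindent\underline{Step 1}: construction. Let $g\in\N^Q$ satisfy $\sum_bg(b)=K$. There are at most $M$ such vectors. Define
$$y_i=\max(m\1_Q,\ v_i+g),\qquad0\le i\le I.$$
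Then $y_0=m\1_Q$, each difference $y_{i+1}-y_i$ is $0$ or $\1_{b_{i+1}}$, and $y_I\le(n+K)\1_Q$.

We build $\pi_g$ from $w_m$ in stages $i=0,\dots,I$. At a stage $i<I$, append $b_{i+1}$ if $y_{i+1}\ne y_i$, and append nothing otherwise. At stage $I$, append in a fixed order the blocks with multiplicities $(n+K)\1_Q-y_I$. When stage $i$ begins, the word has
\begin{equation}\label{stage}
\text{length }\ |\rho|+\ell(a+y_i)\qquad\text{and product }\ [\rho]\,z(a+y_i).
\end{equation}
At the end it has the length and the product of $w_{n+K}$.

\medskip
\noindent\underline{Step 2}: $\pi_g$ is adapted. What is done at stages $0,\dots,i$, including whether $i=I$, is found by reading $\alpha$ up to its letter number $t_{i+1}$. Since $\ell(y_i)\ge\ell(v_i)+K$, \eqref{known} and \eqref{stage} show that at least $t_{i+1}$ letters have been written when stage $i$ begins. Thus, if two realizations of $\alpha$ share their first $j$ letters, all stages which begin at length at most $j$ are the same for both. Letter number $j+1$ of $\pi_g$ is therefore a function of $\alpha^j$, which is $\Fc_{j\Delta}$-measurable.

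\medskip
\noindent\underline{Step 3}: covering. Fix $\omega$, and let $j$ satisfy $(\rho_j,c_j)\in\Phi_{m,n}$. Then $j<T$, $\rho_j=\rho$ and $c_j=a+v_i$ for some $i\ge m\ge K$. For $g=v_i-v_{i-K}$ we have $y_{i-K}=v_i$. By \eqref{nf} and \eqref{stage}, $[\pi_g^j]=[\alpha^j]$, and so $f(\pi_g^j)=f(\alpha^j)$. Moreover $|w_m|\le j<|w_{n+K}|$. Summing over $j$ proves the lemma.
\end{proof}

We can now prove the estimate on which everything else rests. Write $R^N(\delta)=\int_{N\Delta}^\infty e^{-rs}h(s,X_s^\delta)\,ds$.

\begin{Proposition}\label{tail}
Let Assumption \ref{ass} hold, and suppose that $J(\delta)<\infty$ for each $\delta\in\A$. Then $\E[\varphi(R(\delta))]<\infty$ for each $\delta$, and
$$\lim_{N\to\infty}\ \sup_{\delta\in\A}\E\big[\varphi(R^N(\delta))\big]=0 .$$
\end{Proposition}

\begin{proof}
We have $R\le G^++\bar c$ and $\varphi(G^+)\le1+(W-u(1))^+$. The first claim follows from \eqref{sub}. In particular $\E[\varphi(S(\pi))]<\infty$ for every infinite adapted word $\pi$. Below, suprema in $\alpha$ are over infinite nearly adapted words.

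\medskip
\noindent\underline{Step 1}: on each face of positive dimension, $\eps_m:=\sup_\alpha\E[\varphi(S_{m,\infty}(\alpha))]$ tends to $0$.

The sequence $\eps_m\in[0,\infty]$ is non-increasing. Suppose that $\eps_m>\eta>0$ for all $m$, and put $m_1=K$. Given $m_k$, monotone convergence provides a word $\alpha$ and a finite $n\ge m_k$ with $\E[\varphi(S_{m_k,n}(\alpha))]>\eta$. Put $m_{k+1}=n+K$. By Lemma \ref{bridge} and \eqref{sub}, some bridge from $m_k$ to $m_{k+1}$ has a reward $R_k$ with
\begin{equation}\label{each}
\E[\varphi(R_k)]\ge\frac{\eta}{M\kappa^M}.
\end{equation}
Let $\pi$ begin with $w_{m_1}$ and use the letters of the $k$-th bridge in positions $|w_{m_k}|+1,\dots,|w_{m_{k+1}}|$. This word is adapted. By induction on $k$, its prefixes of lengths $|w_{m_k}|,\dots,|w_{m_{k+1}}|$ have the same products as those of the $k$-th bridge. Hence $\sum_kR_k\le S(\pi)$.

As $\varphi(S(\pi))$ is integrable and $\varphi(\infty)=\infty$, the series converges and $R_k\to0$ a.s. Dominated convergence gives $\E[\varphi(R_k)]\to0$, which contradicts \eqref{each}.

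\medskip
\noindent\underline{Step 2}: induction on the dimension. Call a set $A$ of pairs $(\rho,c)$ negligible if
$$\Theta(A):=\lim_{N\to\infty}\sup_\alpha\E\Big[\varphi\Big(\sum_{j\ge N}f(\alpha^j)\1_{\{(\rho_j,c_j)\in A\}}\Big)\Big]=0.$$
By \eqref{sub}, $\Theta(A\cup A')\le\kappa(\Theta(A)+\Theta(A'))$, so finite unions of negligible sets are negligible. A face of dimension $0$ is a single pair. By \eqref{nf} it can be visited at only one deterministic index $j$, so it is negligible.

If $\Phi$ has positive dimension, then $\Phi\setminus\Phi_{m,\infty}$ is a finite union of faces of smaller dimension. They are obtained by fixing one coordinate $v(b)$ at a value less than $m$. By induction, $\Theta(\Phi)\le\kappa\eps_m$ for every $m$, and Step 1 gives $\Theta(\Phi)=0$.

The set of all pairs is a finite union of faces, one for each reduced word, so it is negligible. Finally, Lemma \ref{words} gives $R^N(\delta)\le\sum_{j\ge N}f(\alpha^j)+\sum_{j\ge N}f(\tilde\alpha^j)$, and \eqref{sub} completes the proof.
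\end{proof}

\section{Optimal strategies and continuity of the value process}\label{secex}

Two sequences of strategies $(\delta^k)$ and $(\tilde\delta^k)$ are called \emph{asymptotic} if, for every $n$, we have $\xi_n^k=\tilde\xi_n^k$ for all large $k$, and $e^{-r\tau_n^k}-e^{-r\tilde\tau_n^k}\to0$ a.s. Consider the following property of the problem.

\medskip
\noindent{\bf (P)} \ {\it The family $(W(\delta))_{\delta\in\A}$ is uniformly integrable, and $\E|W(\delta^k)-W(\tilde\delta^k)|\to0$ for all asymptotic sequences.}

\begin{Lemma}\label{P}
Let Assumption \ref{ass} hold, and suppose that $J(\delta)<\infty$ for each $\delta\in\A$. Then (P) holds. In particular $V<\infty$.
\end{Lemma}

\begin{proof}
Put $\lambda(s)=\sum_{|w|=\lfloor s/\Delta\rfloor}e^{-rs}h(s,[w])$ and $\Lambda_N=\int_0^{N\Delta}\lambda(s)\,ds=\sum_{|w|<N}f(w)$. Each $f(w)$ is at most the total reward of a deterministic strategy. Hence $\E[\varphi(\Lambda_N)]<\infty$ by Proposition \ref{tail} and \eqref{sub}, and $\Lambda_N<\infty$ a.s. By Lemma \ref{words}, $e^{-rs}h(s,X^\delta_s)\le\lambda(s)$. Therefore
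$$\varphi(R(\delta))\le\kappa\varphi(\Lambda_N)+\kappa\varphi(R^N(\delta)),$$
and Proposition \ref{tail} shows that the variables $\varphi(R(\delta))$ are uniformly integrable. So are the $W(\delta)$, because $u(-\bar c)\le W\le u(1)+\varphi(R)$. Also, the laws of the $G(\delta)$ are tight on $\R$.

Now take asymptotic sequences. At most $N$ orders are executed in $[0,N\Delta]$. So the set of $s\le N\Delta$ where $X_s^{\delta^k}\ne X_s^{\tilde\delta^k}$ has Lebesgue measure tending to $0$, a.s. Since $\lambda$ is a.s.\ integrable on this interval, the difference of the rewards collected there tends to $0$ a.s. The difference of the costs tends to $0$ a.s.\ by dominated convergence for series. By Proposition \ref{tail}, $R^N(\delta)\to0$ in probability, uniformly in $\delta$. Thus $G(\delta^k)-G(\tilde\delta^k)\to0$ in probability. By tightness and the continuity of $u$, the same holds for $W$. Uniform integrability gives convergence in $L^1$.
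\end{proof}

We shall use the following operation. Let $\delta\in\A$ and let $\tau\le\tau'$ be stopping times with $\tau_{n+1}\ge\tau$. To \emph{postpone} $\delta$ to $\tau'$, keep the first $n$ pairs and all the impulse sizes, and replace $\tau_{n+i}$ by $\tilde\tau_{n+i}=\tau_{n+i}\vee(\tau'+(i-1)\Delta)$ for $i\ge1$. The result is a strategy. Since $\tau_{n+i}\ge\tau+(i-1)\Delta$,
\begin{equation}\label{post}
0\le e^{-r\tau_{n+i}}-e^{-r\tilde\tau_{n+i}}\le e^{-r\tau}-e^{-r\tau'}.
\end{equation}

\begin{Proposition}\label{cont}
For any data satisfying (P), the process $Y$ has a continuous modification.
\end{Proposition}

\begin{proof}
For a stopping time $\tau$, put $Y(\tau)=\esssup_{\tau_1\ge\tau}\E[W(\delta)|\Fc_\tau]$. By Remark \ref{paste}, $(Y_t)$ is a supermartingale, $Y(\tau)=Y_t$ a.s.\ on $\{\tau=t\}$, and
$$v(\tau):=\E[Y(\tau)]=\sup_{\tau_1\ge\tau}J(\delta).$$
The function $v$ is non-increasing. Postponing nearly optimal strategies, with $n=0$, we see from \eqref{post} and (P) that $v(\tau^k)\to v(\tau)$ whenever $\tau^k\uparrow\tau$ or $\tau^k\downarrow\tau$.

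In particular $t\mapsto\E[Y_t]$ is continuous, and we may take $Y$ c\`adl\`ag. Let $\tau$ be a bounded stopping time, and let $\tau^k\downarrow\tau$ be its dyadic approximations. Then $Y_{\tau^k}=Y(\tau^k)$ is a backward supermartingale with bounded means, hence uniformly integrable. So $\E[Y_\tau]=v(\tau)$.

Since $Y$ is bounded below, it is the difference of a local martingale and a predictable non-decreasing process $A$ (Doob--Meyer decomposition \cite{DM}). The local martingale is continuous, because the filtration is Brownian. Let $\tau>0$ be a bounded predictable time, announced by $(\tau^k)$. Fatou's lemma gives
$$\E[Y_{\tau-}]\le\lim_kv(\tau^k)=v(\tau)=\E[Y_\tau].$$
But $Y_{\tau-}-Y_\tau=A_\tau-A_{\tau-}\ge0$, so $A$ does not jump at $\tau$. The jumps of $A$ are exhausted by predictable times. Hence $A$ and $Y$ are continuous.
\end{proof}

\begin{Proposition}\label{exist}
For any data satisfying (P), an optimal strategy exists.
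\end{Proposition}

\begin{proof}
Suppose that $n\ge0$ pairs $(\tau_i^*,\xi_i^*)_{i\le n}$ have been chosen so that the supremum of $J$ over the strategies which extend them is $V$. We construct one more pair with the same property. In Steps 1 and 2, all strategies extend these $n$ pairs.

Put $\sigma=\tau_n^*+\Delta$, or $\sigma=0$ if $n=0$. For $\tau\in\Tc_\sigma$ and $\beta\in U$, let $\A(\tau,\beta)$ be the set of extensions with $(\tau_{n+1},\xi_{n+1})=(\tau,\beta)$. Define
$$O(\tau,\beta)=\esssup_{\delta\in\A(\tau,\beta)}\E[W(\delta)|\Fc_\tau],\qquad O(\tau)=\max_{\beta\in U}O(\tau,\beta).$$
By Remark \ref{paste}, $O$ is a reward family, $O(\tau)=\esssup_{\tau_{n+1}=\tau}\E[W(\delta)|\Fc_\tau]$, and $\E[O(\tau)]=\sup_{\tau_{n+1}=\tau}J(\delta)$. So $\sup_\tau\E[O(\tau)]=V<\infty$. We check \eqref{usce}.

\medskip
\noindent\underline{Step 1}: $\tau^k\uparrow\tau$. Choose $\delta^k$ with $\tau^k_{n+1}=\tau^k$ and $J(\delta^k)\ge\E[O(\tau^k)]-1/k$. Postponing it to $\tau$ gives a strategy $\tilde\delta^k$ with $J(\tilde\delta^k)\le\E[O(\tau)]$. The two sequences are asymptotic by \eqref{post}, and (P) gives \eqref{usce}.

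\medskip
\noindent\underline{Step 2}: $\tau^k\downarrow\tau$. Put
$$Z_\beta=\esssup_{\delta\in\A(\tau,\beta)}\E[W(\delta)|\Fc_{\tau+\Delta}].$$
Remark \ref{paste} applies, because $\tau_{n+2}\ge\tau+\Delta$. So $Z_\beta$ is integrable and $O(\tau,\beta)=\E[Z_\beta|\Fc_\tau]$.

For $\delta\in\A(\tau^k,\beta)$, let $\tilde\delta\in\A(\tau,\beta)$ be obtained by replacing the single time $\tau^k$ by $\tau$. By (P), the supremum $\eta_k$ of $\E|W(\delta)-W(\tilde\delta)|$ over all such $\beta$ and $\delta$ tends to $0$. On $A_k=\{\tau^k\le\tau+\Delta\}$ we have $\E[W(\tilde\delta)|\Fc_{\tau^k}]\le\E[Z_\beta|\Fc_{\tau^k}]$. Passing to the limit along a sequence which increases to $O(\tau^k,\beta)$, we get
$$\E\Big[\1_{A_k}\big(O(\tau^k,\beta)-\E[Z_\beta|\Fc_{\tau^k}]\big)^+\Big]\le\eta_k .$$
It follows that
$$\E[O(\tau^k)]\le\E\Big[\1_{A_k}\max_\beta\E[Z_\beta|\Fc_{\tau^k}]\Big]+|U|\,\eta_k+\sup_{\delta}\E\big[|W(\delta)|\1_{A_k^c}\big].$$
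As $\P(A_k)\to1$, the last term tends to $0$ by uniform integrability. The filtration is right-continuous, so $\E[Z_\beta|\Fc_{\tau^k}]\to O(\tau,\beta)$ in $L^1$. This proves \eqref{usce}.

\medskip
\noindent\underline{Step 3}: conclusion. Theorem \ref{kq} gives $\tau_{n+1}^*\in\Tc_\sigma$ with $\E[O(\tau^*_{n+1})]=V$. Let $\xi^*_{n+1}$ be the first maximizer of $O(\tau_{n+1}^*,\cdot)$ in a fixed ordering of $U$. Pasting on the events $\{\xi^*_{n+1}=\beta\}$ shows that the supremum of $J$ over the extensions of these $n+1$ pairs is $V$.

The induction produces a strategy $\delta^*$. For each $k$, some $\delta^k$ shares its first $k$ pairs with $\delta^*$ and satisfies $J(\delta^k)\ge V-1/k$. The sequence $(\delta^k)$ is asymptotic to the constant sequence $\delta^*$, so $J(\delta^*)=V$.
\end{proof}

The main positive result follows.

\begin{Theorem}\label{main}
Let Assumption \ref{ass} hold, and let $h$ be any non-negative progressively measurable reward. Then there is $\delta^*\in\A$ with $J(\delta^*)=V$, whether $V$ is finite or not. If $V<\infty$, the value process $Y$ has a continuous modification.
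\end{Theorem}

\begin{proof}
A strategy with $J(\delta)=\infty$ is optimal. If there is none, Lemma \ref{P} gives $V<\infty$ and (P), and Propositions \ref{cont} and \ref{exist} apply.
\end{proof}

\begin{Remark}
A finite value does not provide an integrable bound on $h$. Let $U$ be the standard basis of $\Z^2$. For $m\ge1$ and $0\le i<2^m$, place a discounted reward $2^{-m}$ on the state $(i,4^m-2i)$, spread over the first period $[(4^m-i)\Delta,(4^m-i+1)\Delta)$ in which that state can be occupied. For each $m$, a trajectory meets at most one of these states, so $R(\delta)\le1$. The periods are disjoint, so $\int_0^\infty e^{-rs}\sup_xh(s,x)\,ds=\infty$.
\end{Remark}

\section{Non-commuting impulses}\label{secgroup}

In this section we show that the class of groups in Assumption \ref{ass}-i) cannot be enlarged. For $x$ in the monoid generated by $U$, let $|x|$ now denote the least number of factors from $U$ with product $x$. Write $x\preceq y$ if $y=xw$ for some $w$ in this monoid with $|y|=|x|+|w|$. This is a partial order. A sequence $(x_m)_{m\ge1}$ in the monoid is \emph{bad} for $U$ if $x_l\not\preceq x_m$ for all $l<m$.

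\begin{Proposition}\label{bad}
Suppose that $U$ has a bad sequence. For every $r,\Delta,\psi$ and every utility $u$, there is a deterministic reward $h$ such that $G(\delta)$ is bounded uniformly in $\delta$, no optimal strategy exists, and $Y$ is a deterministic function with a jump at $\Delta/2$.
\end{Proposition}

\begin{proof}
The terms of a bad sequence are distinct. Passing to a subsequence, we may assume that $n_m=|x_m|$ is positive and strictly increasing. Let $\gamma>0$ be the first point at which $u$ takes a chosen value in $(u(0),u(\infty))$. Then $u(x)<u(\gamma)$ for $x<\gamma$. Put
$$\gamma_m=(1-2^{-m})\gamma,\qquad\sigma_m=(1-2^{-m})\Delta/2,\qquad I_m=[n_m\Delta+\sigma_m,\ n_m\Delta+\Delta/2),$$
$$C_m=\min\Big\{\sum_{i=1}^{n_m}e^{-r(\sigma_m+i\Delta)}\psi(\beta_i):\ \beta_i\in U,\ \beta_1\cdots\beta_{n_m}=x_m\Big\}.$$
Let $h(\cdot,x_m)$ be constant on $I_m$, with $\int_{I_m}e^{-rs}h(s,x_m)\,ds=C_m+\gamma_m$. Put $h=0$ elsewhere.

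Fix a strategy and $\omega$. Say that prize $m$ is reached if $X_t^\delta=x_m$ for some $t\in I_m$. At such a time at most $n_m$ orders have been executed, and hence exactly $n_m$. If prizes $l<m$ were both reached, then $x_m=x_lw$ with $w$ a product of $n_m-n_l$ impulses, and so $x_l\preceq x_m$. Thus at most one prize is reached. If none is, then $G\le0$.

Suppose that prize $m$ is reached, and put $s=\max(\sigma_m,\tau_{n_m}+\Delta-n_m\Delta)$. No reward is collected before $n_m\Delta+s$. For $i\le n_m$, the $i$-th order is executed no later than $s+i\Delta$. Therefore
$$R(\delta)\le e^{-r(s-\sigma_m)}(C_m+\gamma_m),\qquad C(\delta)\ge e^{-r(s-\sigma_m)}C_m,$$
and $G\le\gamma_m$. In all cases $G<\gamma$, so $J(\delta)<u(\gamma)$.

On the other hand, ordering a minimizing factorization of $x_m$ at the times $\sigma_m+(i-1)\Delta$, and then stopping, gives $G=\gamma_m$. Hence $V=u(\gamma)$ is not attained, and $Y_t=u(\gamma)$ for $t<\Delta/2$. If $\tau_1\ge\Delta/2$, no prize can be reached. So $Y_t=u(0)$ for $t\ge\Delta/2$.
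\end{proof}

\begin{Remark}
Let $U$ consist of the maps $a:y\mapsto y+1$ and $t:y\mapsto-y$ of $\R$. Their products are the maps $y\mapsto\epsilon(y+j)$ with $\epsilon=\pm1$ and $j\in\Z$. A further impulse $a$ adds $\epsilon$ to $j$, and a further impulse $t$ changes the sign of $\epsilon$. Thus $x_m=a^mt$ has length $m+1$, while going from $x_l$ to $x_m$, $l<m$, takes $m-l+2$ impulses. The sequence $(x_m)$ is bad. Distinct maps send $1/4$ to distinct points. So, with $L\equiv1/4$ in Remark \ref{model}, the reward above is a function of time and of the controlled state.
\end{Remark}

\begin{Proposition}\label{algebra}
Let $H$ be a finitely generated group in which no finite subset has a bad sequence. Then the centre $Z$ of $H$ has finite index.
\end{Proposition}

\begin{proof}
The hypothesis passes to quotients. Indeed, lift a finite subset of the quotient to a finite subset of $H$, and lift each term of a sequence along a shortest factorization. Lengths are preserved, and a relation $x\preceq y$ between lifts implies the same relation between their images.

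We may assume that $H$ is infinite. By Lemma \ref{horo} in the appendix, there are a normal subgroup $N$ of finite index and a non-zero homomorphism $\chi:N\to\Z$.

\medskip
\noindent\underline{Step 1}: a Euclidean length. Choose $F:H\to\R$ with $F(ax)=\chi(a)+F(x)$ for $a\in N$ and $x\in H$, by prescribing $F$ on coset representatives. For $g\in H$, the difference $F(xg)-F(x)$ depends only on the coset $Nx$. Put
$$\|g\|=\Big(\sum_{Nx}\big(F(xg)-F(x)\big)^2\Big)^{1/2}.$$
Right multiplication permutes the cosets. Hence $\|gg'\|\le\|g\|+\|g'\|$ and $\|g^{-1}\|=\|g\|$. For $a\in N$ we have $F(xa)-F(x)=\chi(xax^{-1})$. So, for $a\in N$, $t\in H$ and $j\ge1$,
\begin{equation}\label{norm}
\|a\|\ge|\chi(a)|,\qquad\|t^{-1}a^jt\|=j\|a\|.
\end{equation}

\noindent\underline{Step 2}: if $a\in N$ and $\chi(a)\ne0$, then a positive power of $a$ is central. Fix $t\in H$, and choose a positive power $A$ of $a$ with $\|A\|>\|t\|$. Take $U=\{A,t\}$ and $x_n=A^nt$. Then $|x_n|\le n+1$, and
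$$n\|A\|\le\|x_n\|+\|t\|<(|x_n|+1)\|A\|.$$
Thus $|x_n|-n\in\{0,1\}$, and this difference is constant along a subsequence. The subsequence is not bad, so it contains terms $x_n\preceq x_{n+j}$ with $j\ge1$. This means that $t^{-1}A^jt$ is a product of $j$ factors from $\{A,t\}$. By \eqref{norm}, $\|t^{-1}A^jt\|=j\|A\|$, so none of the factors is $t$. Hence $t$ commutes with $A^j$. Letting $t$ run through a finite generating set proves the claim.

\medskip
\noindent\underline{Step 3}: conclusion. Step 2 gives $z\in N\cap Z$ with $\chi(z)\ne0$. If $a\in N$ and $\chi(a)=0$, then Step 2 applied to $az$ shows that a positive power of $a$ is central as well. Every element of $H$ has a positive power in $N$. So every element of $H/Z$ has finite order. If $H/Z$ were infinite, Lemma \ref{horo} applied to it would produce an element of infinite order. Hence $H/Z$ is finite.
\end{proof}

The two propositions give the main result of this section.

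\begin{Theorem}\label{groupthm}
Let $H$ be a finitely generated group whose centre has infinite index. There is a finite set $U\subset H$ with the following property. For every $r,\Delta,\psi$ and every utility, some deterministic reward $h\ge0$ gives a problem with uniformly bounded gains, no optimal strategy and a discontinuous value process.
\end{Theorem}

\begin{Remark}
The other features of the model are also needed in Theorem \ref{main}, even for additive impulses and $u(x)=x$.
\begin{enumerate}[i)]
\item \emph{The delay.} Take $\Delta=0$, $U=\{1\}$ and $h(x)=h_0(x)+rx/(x+1)$, and admit the strategies with finite cost. Then $G<1$ always, and $n$ impulses at time $0$ give $G=n/(n+1)$.
\item \emph{Finiteness of $U$.} For the compact set $U=\{1\}\times[0,1]\subset\R^2$, the sequence $x_m=(m,2^{-m})$ is bad and $|x_m|=m$. With constant $\psi$, the proof of Proposition \ref{bad} applies unchanged.
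\item \emph{The sign of $h$.} Let $U$ be the standard basis of $\Z^2$. For $m\ge1$, add to $h_0$ a discounted prize $1-2^{-m}$ on the state $(2m,1)$, spread over $[(2m+1)\Delta,(2m+2)\Delta)$. Subtract $e^{rt}/\Delta$ on the states $(2m+1,1)$, and define $G$ as the upper limit of the finite horizon gains. Between two prizes a trajectory pays a penalty of at least $1$. So $G<1$ always, while the value is $1$.
\end{enumerate}
\end{Remark}

\section{The risk-sensitive case and other utilities}\label{secutil}

We now show that Assumption \ref{ass}-ii) cannot be weakened. The examples have additive impulses, and $r,\Delta,\psi$ are arbitrary.

\subsection{Counterexamples}

The first one covers every bounded utility, in particular $u(x)=-e^{\theta x}$ with $\theta<0$.

\begin{Proposition}\label{bounded}
Let $u(\infty)<\infty$ and $U=\{1\}\subset\Z$. There is a reward $h$ for which no optimal strategy exists.
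\end{Proposition}

\begin{proof}
Let $\zeta=\inf\{t:B^1_t+t=-1\}$, so that $\P(\zeta=\infty)>0$. Put
$$h(t,0)=e^{rt}\1_{\{t\ge\zeta+\Delta\}},\qquad h(t,1)=e^{rt}\1_{\{t<\zeta\}},$$
and $h=0$ in the other states. Consider the strategy which places a single order at time $n$ if $\zeta>n$, and no order otherwise. It has $G=\infty$ outside $\{n<\zeta<\infty\}$. Letting $n\to\infty$ gives $V=u(\infty)$.

Let $\delta$ be any strategy. If $\P(\tau_1<\zeta)=0$, then $R(\delta)=0$ a.s.\ on $\{\zeta=\infty\}$. Otherwise the strong Markov property gives $\P(\tau_1<\zeta<\tau_1+\Delta)>0$. On this event, state $0$ is left before $\zeta+\Delta$ and state $1$ is entered after $\zeta$, so again $R(\delta)=0$. In both cases $\P(G(\delta)\le0)>0$, and $J(\delta)<u(\infty)$.
\end{proof}

The second one covers $u(x)=e^{\theta x}$ with $\theta>0$. Each prize comes in two halves. One half alone is worth little, and the controller has to commit to both before learning whether the prize will be paid.

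\begin{Proposition}\label{fast}
Let $u(\infty)=\infty$ and $\limsup_{x\to\infty}u(2x)/u(x)=\infty$.
\begin{enumerate}[i)]
\item For $U=\{1\}\subset\Z$, there is a reward $h$ with $V<\infty$ for which no optimal strategy exists.
\item For $U=\{(1,0),(0,1)\}\subset\Z^2$, there is a reward $h$ with $V<\infty$ for which $Y$ has no continuous modification.
\end{enumerate}
\end{Proposition}

\begin{proof}
We may assume that $u(0)=0$. For $m\ge1$, choose $a_m>0$ with
$$d_m:=u(2a_m)-u(a_m)\ge4^m(1+u(a_m)),$$
and put $p_m=(1-2^{-m})/d_m$. Then $\sum_mp_m\le1/3$ and $q:=\sum_mp_mu(a_m)\le1/3$.

Let $D_m$ be an event determined by $B^1_{m\Delta}-B^1_{(m-1/2)\Delta}$, with probability $p_m/(1-p_1-\dots-p_{m-1})$. Let $E_m=D_m\setminus\bigcup_{l<m}D_l$ and $E_\infty=\Omega\setminus\bigcup_lD_l$. Then $\P(E_m)=p_m$ and $\P(E_\infty)\ge2/3$. The events $D_m,D_{m+1},\dots$ are jointly independent of $\Fc_{(m-1/2)\Delta}$, so
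\begin{equation}\label{indep}
\P(A|E_m)=\P\Big(A\Big|\bigcap_{l<m}D_l^c\Big)=\P(A|E_\infty)\qquad\text{for }A\in\Fc_{(m-1/2)\Delta}.
\end{equation}

Put $\eps_m=4^{-m}\Delta/2$. Given states $x_m,x_m'$ and times $t_m\ge m\Delta+\eps_m$, define
$$h(t,x)=h_0(x)+e^{rt}\sum_{m\ge1}\frac{a_m}{\eps_m}\1_{E_m}\Big(\1_{\{x=x_m,\ t_m-\eps_m\le t<t_m\}}+\1_{\{x=x_m',\ t_m\le t<t_m+\eps_m\}}\Big),$$
with $h_0$ as in Remark \ref{refund}. This is progressively measurable, since $E_m\in\Fc_{m\Delta}$. For every strategy, $G=0$ on $E_\infty$ and $0\le G\le2a_m$ on $E_m$. Moreover $G\le a_m$ on $E_m$, unless both indicators contribute.

In each of the two cases we shall find, for every strategy, disjoint events $A_m\in\Fc_{(m-1/2)\Delta}$ such that both indicators can contribute only on $A_m$. By \eqref{indep} it then follows that
\begin{equation}\label{upper}
J(\delta)\le q+\sum_md_m\P(A_m\cap E_m)=q+\sum_m(1-2^{-m})\P(A_m|E_\infty)<q+1.
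\end{equation}

i) Take $x_m=m-1$, $x_m'=m$ and $t_m=m\Delta+2\eps_m$. Both indicators contribute only if the $m$-th order is executed within $\eps_m$ of $t_m$. So we may take
$$A_m=\{\eps_m<\tau_m-(m-1)\Delta<3\eps_m\}\in\Fc_{(m-1/2)\Delta}.$$
The sequence $\tau_m-(m-1)\Delta$ is non-decreasing, and $3\eps_{m+1}<\eps_m$. Hence the $A_m$ are disjoint, and \eqref{upper} holds.

Now fix $m$, and use the times $\tau_n=2\eps_m+(n-1)\Delta$, $n\ge1$. This strategy collects both halves of prize $m$, the second half of each prize $l<m$, and the first half of each prize $l>m$. Its payoff is at least $q+p_md_m=q+1-2^{-m}$. Thus $V=q+1$, and this value is not attained.

ii) Take $x_m=(m-1,0)$, $x_m'=(m-1,1)$ and $t_m=(m+\frac12)\Delta-2\eps_m$. Here we may take the disjoint events
$$A_m=\big\{\tau_m<(m-\tfrac12)\Delta,\ \ \xi_1=\dots=\xi_{m-1}=(1,0),\ \ \xi_m=(0,1)\big\}\in\Fc_{(m-1/2)\Delta}.$$
By \eqref{upper}, $V<\infty$. If $\tau_1\ge\Delta/2$, all the $A_m$ are empty. Hence $\E[Y_{\Delta/2}]\le q\le1/3$, by \eqref{upper} and Remark \ref{paste}.

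Let $t<\Delta/2$, and take $m$ so large that $\Delta/2-2\eps_m\ge t$. Starting at time $\Delta/2-2\eps_m$ and at intervals $\Delta$, order $(1,0)$ exactly $m-1$ times and then $(0,1)$ once. This gives $G=2a_m$ on $E_m$, and $E_m$ is independent of $\Fc_t$. Therefore $Y_t\ge p_mu(2a_m)\ge1-2^{-m}$. Letting $m\to\infty$, we get $Y_t\ge1$ a.s.\ for every $t<\Delta/2$. A continuous modification would satisfy $Y_{\Delta/2}\ge1$, which is impossible.
\end{proof}

\subsection{The range of the existence theorem}

For the exponential utility, the failure in Proposition \ref{fast} can occur only at the largest risk parameter for which the value is finite.

\begin{Proposition}
Let Assumption \ref{ass}-i) hold, and let $u(x)=e^{\theta x}$ with $\theta>0$. Suppose that $\sup_\delta\E[e^{\theta'G(\delta)}]<\infty$ for some $\theta'>\theta$. Then an optimal strategy exists and $Y$ has a continuous modification.
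\end{Proposition}

\begin{proof}
The risk-neutral value is finite. By Lemma \ref{P} for the linear utility, the $G(\delta)$ are uniformly integrable, and $G(\delta^k)-G(\tilde\delta^k)\to0$ in $L^1$ for asymptotic sequences. Hence $e^{\theta G(\delta^k)}-e^{\theta G(\tilde\delta^k)}\to0$ in probability. The variables $e^{\theta G(\delta)}$ are bounded in $L^{\theta'/\theta}$, so (P) holds. Apply Propositions \ref{cont} and \ref{exist}.
\end{proof}

We conclude with the characterization announced in the introduction.

\begin{Theorem}\label{iff}
Fix $r,\Delta>0$, a group $\Gamma$ with an element of infinite order, and a continuous non-decreasing function $u$ with $u(0)<u(\infty)$. The following are equivalent.
\begin{enumerate}[a)]
\item For every finite non-empty $U\subset\Gamma$, every cost $\psi$ and every non-negative progressively measurable reward $h$, an optimal strategy exists.
\item The same holds for all such data with $V<\infty$.
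\item $u(\infty)=\infty$, $\limsup_{x\to\infty}u(2x)/u(x)<\infty$, and the centre of every finitely generated subgroup $H$ of $\Gamma$ has finite index in $H$.
\end{enumerate}
When they hold, the value process has a continuous modification whenever $V<\infty$.
\end{Theorem}

\begin{proof}
Theorem \ref{main} shows that c) implies a) and the last assertion. Clearly a) implies b). Suppose that c) fails. If the condition on $\Gamma$ fails, Theorem \ref{groupthm} contradicts b). Otherwise one of the conditions on $u$ fails. Then Proposition \ref{bounded} or Proposition \ref{fast}-i), applied in an infinite cyclic subgroup of $\Gamma$, contradicts b).
\end{proof}

\section{Appendix}

\noindent\underline{\bf Part (I)}: \textbf{Well-quasi-orders.}
\medskip

\noindent An ordered set without bad sequences is called well-quasi-ordered. We use two standard properties of such a set, for which see \cite{Hi}.
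\begin{enumerate}[i)]
\item Every infinite sequence has an infinite non-decreasing subsequence.
\item Every upward closed subset consists of the elements lying above one of finitely many points. In particular, if the set is countable, it has only countably many downward closed subsets.
\end{enumerate}

\noindent\underline{\bf Part (II)}: \textbf{Horofunctions.}
\medskip

\noindent The second step of the proof below, from a countable boundary to a homomorphism, is due to Karlsson; see \cite{Ka} and also \cite[Lemma 3.1]{TY}. We include it for completeness.

\begin{Lemma}\label{horo}
Let $H$ be an infinite group with a finite symmetric generating set which has no bad sequence. Then some normal subgroup of finite index in $H$ has a non-zero homomorphism to $\Z$.
\end{Lemma}

\begin{proof}
Let $d(x,y)=|x^{-1}y|$ and $b_y(x)=d(x,y)-|y|$. Let $\partial H$ be the set of pointwise limits of sequences $b_{y_n}$ with $|y_n|\to\infty$. It is a non-empty compact metrizable space of integer-valued $1$-Lipschitz functions which vanish at $\id$. The formula $(g\cdot b)(x)=b(g^{-1}x)-b(g^{-1})$ sends $b_y$ to $b_{gy}$, and defines an action of $H$ on $\partial H$ by homeomorphisms.

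\medskip
\noindent\underline{Step 1}: $\partial H$ is countable. For $b\in\partial H$, let $I_b=\{y:b(y)=-|y|\}$. If $y\in I_b$, the Lipschitz property gives
$$-|x|\le b(x)\le d(x,y)-|y|=b_y(x),\qquad x\in H.$$
For $x\preceq y$ the two ends are equal, so $I_b$ is downward closed. By Part (I)-i), we can write $b=\lim b_{y_n}$ with $y_1\preceq y_2\preceq\cdots$ and $|y_n|\to\infty$. Then $y_n\in I_b$ for all $n$. Hence $b$ is unbounded, and $b=\inf_{y\in I_b}b_y$. Thus $I_b$ determines $b$, and $\partial H$ is countable by Part (I)-ii).

\medskip
\noindent\underline{Step 2}: the homomorphism. Take a minimal non-empty closed invariant subset of $\partial H$. By Baire's theorem it has an isolated point. Its non-isolated points form a smaller closed invariant set, which must be empty. So the subset is finite, and some $b\in\partial H$ has a stabilizer $H_0$ of finite index.

For $g\in H_0$ and $x\in H$ we have $b(gx)=b(g)+b(x)$. Thus $b$ is a homomorphism on $H_0$. If it vanished there, $b$ would take only finitely many values on $H$, whereas it is unbounded. Its restriction to the intersection of the conjugates of $H_0$, a normal subgroup of finite index, is still non-zero.
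\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} A. Bar-Ilan and A. Sulem, Explicit solution of inventory problems with delivery lags, \emph{Math. Oper. Res.} 20 (1995).
\bibitem{BE} E. Bayraktar and M. Egami, The effects of implementation delay on decision-making under uncertainty, \emph{Stochastic Process. Appl.} 117 (2007).
\bibitem{Be} M. Benson, Growth series of finite extensions of $\Z^n$ are rational, \emph{Invent. Math.} 73 (1983).
\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Impulse Control and Quasi-Variational Inequalities}, Gauthier-Villars, 1984.
\bibitem{Bl} D. Blackwell, Positive dynamic programming, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. 1, 1967.
\bibitem{BP} B. Bruder and H. Pham, Impulse control problem on finite horizon with execution delay, \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.
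\bibitem{Di} L. E. Dickson, Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors, \emph{Amer. J. Math.} 35 (1913).
\bibitem{DH} B. Djehiche and S. Hamad\`ene, Discrete time stochastic impulse control with delay, arXiv:2501.10444.
\bibitem{DHH} B. Djehiche, S. Hamad\`ene and I. Hdhiri, Stochastic impulse control of non-Markovian processes, \emph{Appl. Math. Optim.} 61 (2010).
\bibitem{DHHZ} B. Djehiche, S. Hamad\`ene, I. Hdhiri and H. Zaatra, Infinite horizon stochastic impulse control with delay and random coefficients, \emph{Math. Oper. Res.} 47 (2022); arXiv:1904.11924.
\bibitem{HH} S. Hamad\`ene and I. Hdhiri, Optimal stochastic impulse control problem with delay with actions decided at the execution time, arXiv:2601.15803.
\bibitem{HK} I. Hdhiri and M. Karouf, Optimal stochastic impulse control with random coefficients and execution delay, \emph{Stochastics} 90 (2018).
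\bibitem{Hi} G. Higman, Ordering by divisibility in abstract algebras, \emph{Proc. London Math. Soc.} (3) 2 (1952).
\bibitem{Ka} A. Karlsson, Hahn--Banach for metric functionals and horofunctions, arXiv:2001.04742.
\bibitem{KQ} M. Kobylanski and M.-C. Quenez, Optimal stopping time problem in a general framework, \emph{Electron. J. Probab.} 17 (2012), no. 72.
\bibitem{KQR} M. Kobylanski, M.-C. Quenez and E. Rouy-Mironescu, Optimal multiple stopping time problem, \emph{Ann. Appl. Probab.} 21 (2011).
\bibitem{OS} B. {\O}ksendal and A. Sulem, Optimal stochastic impulse control with delayed reaction, \emph{Appl. Math. Optim.} 58 (2008).
\bibitem{Pe} M. Perninge, Infinite horizon impulse control of stochastic functional differential equations, arXiv:2003.08833.
\bibitem{RR} M. M. Rao and Z. D. Ren, \emph{Theory of Orlicz Spaces}, Marcel Dekker, 1991.
\bibitem{Sc} M. Sch\"al, Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).
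\bibitem{TY} M. Tointon and A. Yadin, Horofunctions on graphs of linear growth, arXiv:1608.03727.
\bibitem{Ve} X. Venel, Commutative stochastic games, \emph{Math. Oper. Res.} 40 (2015); arXiv:1604.06329.
\end{thebibliography}

\end{document}
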